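# On the best convergence factor of a Damped Secant method with real or complex damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Damped Secant method with modified right-hand side vector uses a fixed matrix $A$ and real parameters $\alpha_n$. For $|\alpha_n|\le1$, the known local analysis gives the convergence factor $c_0(1+\beta)$ when this is less than one. Here $c_0=\|I-A^{-1}J\|$, $\beta=\|J\|$, and $J$ is the Jacobian at the solution. We determine how far the choice of parameters can lower this factor, for rational $A$ and $J$ of unrestricted dimension. For each rational $q>0$, the best factors of the problems with $c_0(1+\beta)\le q$ are exactly the upper semicomputable numbers in $[0,q)$. Moreover, for $0<r<q$, no algorithm separates the linear problems of this class on which damping gives finite termination from those on which no real damping beats the factor $r$. With complex parameters, in contrast, the best factor is algebraic and can be computed exactly.

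**Keywords:** Damped Secant method, local/semilocal convergence, lower bound, lower spectral radius, undecidability

**AMS 2020:** 65H10, 65F10, 15A60, 03D35

## 1 Introduction

Let $F$ be a differentiable map from an open convex set $D\subseteq\mathbb R^d$ into $\mathbb R^d$, and let $x^*$ be a solution of

$$F(x)=0 \tag{1.1}$$

at which $J=F'(x^*)$ is invertible. Argyros, Cordero, Magreñán and Torregrosa [1] approximate $x^*$ by the Damped Secant method

$$x_{n+1}=x_n-A^{-1}\big(I-\alpha_n([x_{n-1},x_n;F]-A)\big)F(x_n). \tag{1.2}$$

Here $A$ is a fixed invertible matrix, $[x,y;F]$ is a divided difference, and the real parameters $\alpha_n$ are meant to force convergence. The choice $\alpha_n=0$ gives the chord method. Replacing the divided difference by $F'(x_n)$ gives the method of Krejić and Lužanin [10], who derived optimal parameters for a single step (see also [2]).

Put $M=I-A^{-1}J$, $c_0=\|M\|$ and $\beta=\|J\|$. The local theorems of [1] assume $|\alpha_n|\le\alpha$ and $c_0(1+\alpha\beta)<1$, and their contraction factors tend to $c_0(1+\alpha\beta)$. This estimate never shows any gain from damping. We ask what the best possible estimate is, and whether it can be computed from the data.

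For $F(x)=Jx$ we take $[x,y;F]=J$. Both methods then become

$$x_{n+1}=T(\alpha_n)x_n,\qquad T(t)=M(I-tJ). \tag{1.3}$$

For $\mathbb K=\mathbb R$ or $\mathbb C$, let $\mathcal P_n(\mathbb K)$ be the set of products $T(\alpha_{n-1})\cdots T(\alpha_0)$ with all $\alpha_i\in\mathbb K$. Define

$$\rho_{\mathbb K}=\inf_{n\ge1}\ \inf_{\Pi\in\mathcal P_n(\mathbb K)}\|\Pi\|^{1/n}=\inf_{n\ge1}\ \inf_{\Pi\in\mathcal P_n(\mathbb K)}(\operatorname{spr}\Pi)^{1/n}, \tag{1.4}$$

where spr is the spectral radius. The two expressions agree by Gelfand's formula. If $\rho_{\mathbb R}<1$, it is also the best local factor for nonlinear $F$ under center-Lipschitz conditions (Proposition 3.1).

We prove three results for rational invertible $A$ and $J$.

1. Under the constraint $c_0(1+\beta)\le q$, with $q>0$ rational, the values of $\rho_{\mathbb R}$ are exactly the upper semicomputable numbers in $[0,q)$ (Theorem 3.3). A single linear problem satisfying the local hypotheses of [1] can therefore have a noncomputable best factor.
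2. Under the same constraint, and for $0<r<q$, no algorithm distinguishes finite termination of (1.3) from $\rho_{\mathbb R}\ge r$ (Theorem 3.2).
3. The number $\rho_{\mathbb C}$ is algebraic and exactly computable. The only obstructions to complex damping are products of eigenvalues that do not depend on the parameters (Theorem 3.4).

In our constructions $J$ is diagonal with two distinct positive eigenvalues, so the difficulty lies in $A$. The dimensions are very large, and we claim no hardness in a fixed dimension.

The quantity (1.4) is the lower spectral radius of a line of matrices. For *finite* sets of matrices, Tsitsiklis and Blondel [16] proved that this radius cannot be approximated. They used Paterson's theorem [13] that the existence of a zero product is undecidable, which has recently been extended to $2\times2$ matrices [14]. Jungers and Mason [9] treated choices that depend on the state. These results do not apply to (1.3), where the parameter may leave any prescribed finite set or interval. Indeed, for lines $P+tQ$ with $Q$ of rank one there are explicit criteria under nondegeneracy assumptions [3, 11].

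Our main step is a line on which every real parameter sequence, however large or adaptively chosen, is bounded below by a discrete process. It shows that the zero-product problem is undecidable for a full real line of matrices. We know of no earlier proof of this, nor of the exact range in result 1, even for finite sets.

Several tools are borrowed. The lifting $X\mapsto BXB^T$ appears in [5], and Diophantine equations are encoded by matrix products in [4]. The use of Zariski closures, reduction by rank and monomial lifting in Theorem 3.4 follows ideas found in [7, 8].

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $0\in\mathbb N$. Section 2 gives the lower bound from a prescribed starting point. Section 3 treats the local factor, and Section 4 closes with examples.

## 2 Semilocal convergence

We build a problem and a starting point from auxiliary data subject to these conditions:

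$(C_0)$ The entries of $B_0,\dots,B_N\in\mathbb Q^{p\times p}$ are bounded in modulus by an integer $b\ge1$, all eigenvalues of $B_0$ equal $1$, and $v\in\mathbb Q^p$ is a unit vector.

$(C_1)$ The numbers $0<r<q$ are rational.

$(C_2)$ The integer $L$ satisfies $L\ge C_*(1+\log b)$. The constant $C_*$, fixed in Step 3 below, is computable from $p,N,r,q$.

A *round* is a product $B_0B_N^{j_N}\cdots B_1^{j_1}$ with all $j_i\in\{0,1\}$. Let $\mathcal W_k$ be the set of products of $k$ rounds, with $\mathcal W_0=\{I\}$. Put $\ell=2L+1$.

**Theorem 2.1** *From data satisfying $(C_0)$–$(C_2)$ one can compute rational invertible matrices $A,J$ and a rational vector $x_0\ne0$. The matrix $J$ is diagonal with two distinct positive eigenvalues, $c_0(1+\beta)\le q$, and the following hold.*

*(a) Let $0<\sigma\le1$, and suppose that $\|Wv\|^2\ge\sigma^{kL}$ for all $k\ge1$ and $W\in\mathcal W_k$. Then, for every real sequence $\{\alpha_n\}$, the iterates (1.3) satisfy*

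$$\|x_n\|\ge\tfrac12(r\sigma)^n\|x_0\|,\qquad n\ge0.$$

*In particular, $\rho_{\mathbb R}\ge r\sigma$.*

*(b) Let $W=(B_0^\ell B_{i_s})\cdots(B_0^\ell B_{i_1})B_0^\ell$ with $1\le i_j\le N$, and let $n=(s+1)\ell L$. Then some $\Pi\in\mathcal P_n(\mathbb R)$, with all its parameters in $\{0,1\}$, satisfies $\operatorname{spr}\Pi=r^n\|Wv\|^2$.*

**Proof.** *Step 1: an invariant inequality.* Let $E=(\mathbb R^2)^{\otimes25}$. Let $Z$ be the Euclidean space of pairs $\xi=(u,w)$, where $u\in E$ and $w$ is a $p\times p$ array with entries in $E$. For $e\in E$ and $z\in\mathbb R^p$ write

$$|w|=\sum_{i,j}\|w_{ij}\|,\qquad \operatorname{tr}w=\sum_iw_{ii},\qquad [e,z]=(z_iz_j\,e)_{i,j}.$$

With $K=3p^2b^2$ we have

$$\|\operatorname{tr}w\|\le|w|,\quad |B_iwB_i^T|\le\tfrac K3|w|,\quad \|B_iz\|^2\le K\|z\|^2,\quad |[e,z]|\le p\|e\|\|z\|^2.$$

Define linear maps on $Z$ by

$$G_i(u,w)=\big(K(u-\operatorname{tr}w)+\operatorname{tr}(B_iwB_i^T),\ B_iwB_i^T\big),\qquad 0\le i\le N,$$

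$$G_*(u,w)=(u,[u,v]).$$

The map $G_*$ is a restart, and $G_i$ imitates $B_i$:

$$G_i\big(\|z\|^2u,[u,z]\big)=\big(\|B_iz\|^2u,[u,B_iz]\big). \tag{2.1}$$

We say that $\xi=(u,w)$ *covers* $z$ if, for some unit vector $e\in E$,

$$\|u\|\ge\|z\|^2+2\,|w-[e,z]|. \tag{2.2}$$

Suppose this holds. For $G=I$, $G_i$ or $G_*$, define the *successor* $z'$ to be $z$, $B_iz$ or $\|u\|^{1/2}v$, respectively. Write $G\xi=(\kappa u-g,w')$. Here $\kappa=1$ and $g=0$ for $I$ and $G_*$, while $\kappa=K$ and $g=K\operatorname{tr}w-\operatorname{tr}(B_iwB_i^T)$ for $G_i$. We claim that, for some unit vector $e'$,

$$\kappa\|u\|-\|g\|\ge\|z'\|^2+2\,|w'-[e',z']|. \tag{2.3}$$

For $I$ this is (2.2). For $G_*$ take $e'$ with $u=\|u\|e'$. For $G_i$ take $e'=e$ and put $\eta=w-[e,z]$. Then

$$\|g\|\le K\|z\|^2-\|B_iz\|^2+\tfrac43K|\eta|,$$

so that

$$K\|u\|-\|g\|\ge\|B_iz\|^2+\tfrac23K|\eta|\ge\|B_iz\|^2+2|B_i\eta B_i^T|.$$

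This proves (2.3). In particular, $G\xi$ covers $z'$.

Inequality (2.2) also gives $|w|\le p\|u\|$. Hence $(u'',w'')=G\xi-\xi$ satisfies

$$\|u''\|+2|w''|\le4Kp\|u\|. \tag{2.4}$$

Indeed, for $G_i$ we have $\|u''\|\le K\|u\|+\frac43K|w|$ and $|w''|\le\frac23K|w|$. For $G_*$ we have $u''=0$ and $|w''|\le2p\|u\|$.

*Step 2: switches with real parameters.* For $t\in\mathbb R^5$ and $\omega\in\{0,1\}^5$, let $|\omega|=\sum_i\omega_i$ and

$$\chi_\omega=\prod_{\omega_i=1}t_i\prod_{\omega_i=0}(1-t_i),\qquad h=\sum_{|\omega|\ge4}\chi_\omega,\qquad \phi^2=\sum_{2\le|\omega|\le4}\chi_\omega^2.$$

Since $\sum_\omega\chi_\omega=1$, the product $h(1-h)$ is a sum of $6\cdot26=156$ terms $\chi_\omega\chi_{\omega'}$ with $4\le|\omega|+|\omega'|\le8$. Exchanging a coordinate between $\omega$ and $\omega'$ does not change such a term. By exchanges we can make the two weights differ by at most one, and then both lie in $\{2,3,4\}$. Thus $|h(1-h)|\le156\phi^2$.

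Let $j\in\{0,1\}$ be nearest to $h$, and put $\delta=|h-j|$. Since $|h(1-h)|\ge\delta\max\{\delta,\frac12\}$, we obtain

$$\delta\le312\phi^2,\qquad\delta^2\le156\phi^2\qquad\text{for all }t\in\mathbb R^5. \tag{2.5}$$

Next take the classical Clifford matrices

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I_2^{\otimes(25-i)},\qquad1\le i\le25.$$

They are skew-symmetric, anticommute, and have square $-I$. Label them $S_\omega$ by the 25 words with $2\le|\omega|\le4$, and set $S(t)=71Kp\sum\chi_\omega S_\omega$. For $\kappa\in\{1,K\}$, (2.5) and $71^2\ge8\cdot312+16\cdot156$ give

$$\|(\kappa I+S(t))u\|=\sqrt{\kappa^2+71^2K^2p^2\phi^2}\,\|u\|\ge(\kappa+4Kp\delta)\|u\|. \tag{2.6}$$

For $G\in\{G_*,G_1,\dots,G_N\}$ define the *switch*

$$\widehat G(t)\xi=\xi+h(t)(G\xi-\xi)+(S(t)u,0).$$

It is affine in each $t_i$. It equals $G$ at $t=(1,1,1,1,1)$, and it equals $I$ at every $t\in\{0,1\}^5$ with at most one entry equal to $1$.

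We claim that, **if $\xi$ covers $z$, then for every $t\in\mathbb R^5$ the vector $\widehat G(t)\xi$ covers either $z$ or the successor of $z$ under $G$.**

Let $\kappa,g,w',z',e'$ be the data of (2.3) for $I$ if $j=0$, and for $G$ if $j=1$. With $(u'',w'')=G\xi-\xi$,

$$\widehat G(t)\xi=\big((\kappa I+S(t))u-g+(h-j)u'',\ w'+(h-j)w''\big).$$

By (2.6), (2.4) and (2.3), the first component has norm at least

$$\kappa\|u\|-\|g\|+2\delta|w''|\ge\|z'\|^2+2\,\big|w'+(h-j)w''-[e',z']\big|.$$

This proves the claim.

*Step 3: one parameter per iteration.* Give each switch its own five variables. With $m=5(N+1)$, write

$$\Phi(t)=G_0\widehat G_N\cdots\widehat G_1\widehat G_*=\sum_{\omega\in\{0,1\}^m}t^\omega\Phi_\omega,\qquad t\in\mathbb R^m.$$

The matrices $\Phi_\omega$ are rational, and $\|\Phi_\omega\|\le(C'b^2)^{N+2}$ with $C'$ computable from $p$. Fix a rational $0<\varepsilon\le1$, depending only on $r$ and $q$, such that

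$$r(1+\varepsilon)(1+7\varepsilon)(1+2\varepsilon)\le q. \tag{2.7}$$

Assume $L\ge2^m+2$, and put $V_0=Z$. For $0\le i\le L-2$ define a space $V_{i+1}$ and a map $V_i\to V_{i+1}$, depending on a scalar $\alpha$:

- If $i\in\{2,4,\dots,2^m\}$, take $V_{i+1}=V_i\oplus V_i$ and $y\mapsto(y,\varepsilon^3\alpha y)$.
- Otherwise take a copy of $V_i$ and $y\mapsto(1+\varepsilon)y$.

If $t_a$ is the parameter used at position $2^a$, these maps together send $\xi$ to $\big((1+\varepsilon)^{L-1-m}\varepsilon^{3|\omega|}t^\omega\xi\big)_\omega$. Close the cycle by the map

$$V_{L-1}\to V_0,\qquad(y_\omega)\mapsto-(1+\varepsilon)^{-(L-1-m)}\sum_\omega\varepsilon^{-3|\omega|}\Phi_\omega y_\omega.$$

Its norm is at most $(1+\varepsilon)^{-(L-1-m)}2^m\varepsilon^{-3m}(C'b^2)^{N+2}$. Choose $C_*$ so that $(C_2)$ makes this bound at most $1$ and ensures $L\ge2^m+2$.

On the orthogonal sum $V=V_0\oplus\dots\oplus V_{L-1}$ these maps form a pencil $P+\alpha Q$, with $\|P\|\le1+\varepsilon$ and $\|Q\|\le\varepsilon^3$. For the iteration $y_{n+1}=(P+\alpha_nQ)y_n$, if $y_\tau\in V_0$ then

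$$y_{\tau+L}=-\Phi(\alpha_{\tau+2},\alpha_{\tau+4},\dots,\alpha_{\tau+2^m})\,y_\tau,\qquad\|y_{\tau+i}\|\ge\|y_\tau\|\quad(0\le i<L). \tag{2.8}$$

*Step 4: the matrices $A$ and $J$.* Put $R=\varepsilon P+\varepsilon^{-2}Q$ and $\iota y=(y,\varepsilon y)$. On $V\oplus V$ define

$$J=\operatorname{diag}\big(\varepsilon^3I,(\varepsilon^3+\varepsilon)I\big),\qquad M(y,y')=r\,\iota\big(Py+R(\varepsilon y-y')\big).$$

Direct substitution gives $M\iota=r\iota P$ and $MJ\iota=-r\iota Q$. Hence

$$T(\alpha)\iota=r\,\iota(P+\alpha Q),\qquad\operatorname{im}T(\alpha)\subseteq\iota V. \tag{2.9}$$

Since $\|R\|\le3\varepsilon$, we have $\|M\|\le r(1+\varepsilon)(1+7\varepsilon)$. Also $\|J\|\le2\varepsilon$, so (2.7) gives $\|M\|(1+\|J\|)\le q$.

A fixed vector of $M$ has the form $\iota y$ with $y=rPy$. The $V_0$ component $\xi$ of $y$ then satisfies $\xi=-r^L\Phi(0)\xi=-r^LG_0\xi$. The map $G_0$ is block triangular with eigenvalues $K$ and $1$, so $\xi=0$. The other components of $y$ vanish in turn. We may therefore set $A=J(I-M)^{-1}$, which gives $M=I-A^{-1}J$.

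Finally, let $e$ be a coordinate vector of $E$. Put $\xi_0=(e,[e,v])\in V_0$ and $x_0=\iota\xi_0$. Then $\|x_0\|\le2$.

*Step 5: proof of (a).* By (2.8) and (2.9), $x_n=r^n\iota y_n$ and $y_{kL}=(-1)^k\xi_k$, where each $\xi_{k+1}$ is the image of $\xi_k$ under some $\Phi(t)$.

We show by induction that $\xi_k$ covers a vector

$$z_k=\lambda Wv,\qquad W\in\mathcal W_j,\quad0\le j\le k,\quad\lambda^2\ge\sigma^{(k-j)L}.$$

By hypothesis, any such vector has $\|z_k\|^2\ge\sigma^{kL}$. For $k=0$ take $z_0=v$. By Step 2, the switch $\widehat G_*$ either keeps $z_k$ or replaces it by $\lambda'v$ with $\lambda'\ge\|z_k\|$. The remaining factors of $\Phi(t)$ multiply the covered vector by a round. In the first case $j$ increases by one, and in the second it becomes $1$. This completes the induction.

For $kL\le n<(k+1)L$, (2.2) and (2.8) now give

$$\|x_n\|\ge r^n\|\xi_k\|\ge r^n\sigma^{kL}\ge(r\sigma)^n\ge\tfrac12(r\sigma)^n\|x_0\|.$$

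Applying this to periodic sequences yields $\rho_{\mathbb R}\ge r\sigma$.

*Step 6: proof of (b).* We must control all $L$ summands of $V$ with one sequence. Put $i_0=*$. Divide the times $0,\dots,n-1$ into slots of length $\ell$, starting at

$$\tau_{j,i}=(jL+i)\ell,\qquad0\le j\le s,\quad0\le i<L.$$

Note that $\tau_{j,i}\equiv i\pmod L$. In this slot put $\alpha_{\tau_{j,i}+2^a}=1$ for the five variables $t_a$ of $\widehat G_{i_j}$, and set all other parameters to zero. Extend the sequence with period $n$.

Consider the parameters read in (2.8) from a time $\tau$. If $\tau=\tau_{j,i}$, they give $\Phi=G_0G_{i_j}$. If $\tau$ is not the start of a slot, at most one of them equals $1$, so $\Phi=G_0$. To see this, note that ones in different slots are more than $L$ apart. Two ones read from the same slot would force $\tau$ to be its start, because a nonzero difference $2^a-2^{a'}$ determines $a$ and $a'$.

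The product of the matrices $P+\alpha_kQ$ over one period preserves each $V_c$. Choose $i\equiv-c\pmod L$ with $0\le i<L$. By cyclic permutation of the factors, the nonzero eigenvalues on $V_c$ are those of the period product on $V_0$ that starts at time $\tau_{0,i}$. By the preceding paragraph, that product is

$$\pm(G_0^\ell G_{i_s})\cdots(G_0^\ell G_{i_1})G_0^\ell G_*.$$

By (2.1) it sends $(u,w)$ to $\pm(\|Wv\|^2u,[u,Wv])$. Its spectral radius is $\|Wv\|^2$ for every $c$, and (2.9) completes the proof. ∎

## 3 Local convergence

We first relate $\rho_{\mathbb R}$ to nonlinear equations, under center-Lipschitz conditions of the kind used in [1]:

$(H_0)$ $F(x^*)=0$, and the matrices $A$ and $J=F'(x^*)$ are invertible.

$(H_1)$ There are constants $l_0,l_1$ such that, for all $x,y\in D$,

$$\|F'(x)-J\|\le l_0\|x-x^*\|,\qquad\|[x,y;F]-J\|\le l_1\big(\|x-x^*\|+\|y-x^*\|\big).$$

Write $\delta_n=\max\{\|x_{n-1}-x^*\|,\|x_n-x^*\|\}$.

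**Proposition 3.1** *Assume $(H_0)$, $(H_1)$ and $\rho_{\mathbb R}<1$. Then $\rho_{\mathbb R}$ is the infimum of the numbers $\tau>0$ for which some real sequence $\{\alpha_n\}$ and some constant $C$ give*

$$\|x_n-x^*\|\le C\tau^n\delta_0,\qquad n\ge0, \tag{3.1}$$

*for all starting pairs of (1.2) sufficiently near $x^*$. If some $\mathcal P_n(\mathbb R)$ contains a nilpotent matrix, repeating its parameters gives local convergence of R-order greater than one.*

**Proof.** By $(H_1)$, $x_{n+1}-x^*=T(\alpha_n)(x_n-x^*)+O(\delta_n^2)$ for fixed $\alpha_n$. Put $\Pi_n=T(\alpha_{n-1})\cdots T(\alpha_0)$. For fixed $n$ it follows that

$$x_n-x^*=\Pi_n(x_0-x^*)+O(\delta_0^2).$$

Let $x_0\to x^*$ with $\delta_0=\|x_0-x^*\|$. Then (3.1) implies $\|\Pi_n\|\le C\tau^n$ for all $n$, so $\tau\ge\rho_{\mathbb R}$.

Conversely, let $\rho_{\mathbb R}<\tau<1$. By (1.4), some periodic sequence has $\|\Pi_n\|=o(\tau^n)$. Choose a multiple $k$ of its period with $\|\Pi_{k-1}\|,\|\Pi_k\|\le\tau^k/2$. For small $\delta_0$ we get $\delta_k\le\tau^k\delta_0$, with intermediate errors $O(\delta_0)$. Iterating gives (3.1).

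In the nilpotent case choose the multiple $k$ so that $\Pi_{k-1}=\Pi_k=0$. Then $\delta_k=O(\delta_0^2)$, and the R-order is at least $2^{1/k}$. ∎

For rational $q>0$, let $\mathcal C_q$ be the class of pairs $(A,J)$ of rational invertible matrices, of any size, with $c_0(1+\beta)\le q$. If $q<1$, the corresponding linear problems satisfy the local hypotheses of [1] with $\alpha=1$.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It states that each recursively enumerable set $\mathcal E\subseteq\mathbb N^j$ has an integer polynomial $f$ such that $a\in\mathcal E$ if and only if $f(a,y)=0$ for some tuple $y$ of natural numbers. Consequently, no algorithm decides whether an integer polynomial has a zero in natural numbers.

The next two theorems use the same data in $(C_0)$. Let $f(\nu_0,\dots,\nu_{N-2})$ be an integer polynomial, with $N\ge3$, and let $\theta\in[0,1]$ be rational. Let $\mathbf m(\nu)$ list all monomials in $\nu$ up to a fixed degree at least $\deg f$, with constant entry $\mathbf m_0=1$. Increasing one $\nu_i$ by $1$ acts on $\mathbf m(\nu)$ by a unipotent integer matrix, and $f(\nu)$ is a linear form in $\mathbf m(\nu)$. On vectors $(\mathbf m,\zeta,o_1,o_2)$ define these linear maps:

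- For $0\le i\le N-2$, $B_i$ increases $\nu_i$ by $1$. The map $B_1$ also replaces $\zeta$ by $\theta\zeta+(1-\theta)\mathbf m_0$. All other coordinates are kept.
- $B_{N-1}$ adds $\mathbf m_0-\zeta$ to $o_1$, adds the linear form $f$ to $o_2$, and sets $\mathbf m$ and $\zeta$ to zero.
- $B_N=I$.

Start from the unit vector $v=(\mathbf m(0),0,0,0)$. Until $B_{N-1}$ is applied, the vector is $(\mathbf m(\nu),1-\theta^{\nu_1},0,0)$, where $\nu_i$ counts the uses of $B_i$. The first use of $B_{N-1}$ turns it into

$$(0,0,\theta^{\nu_1},f(\nu)), \tag{3.2}$$

and it never changes again. Hence every $W\in\mathcal W_k$ satisfies

$$\|Wv\|\ge1,\quad\text{or}\quad\|Wv\|=\theta^{\nu_1}\text{ for some }\nu\text{ with }f(\nu)=0\text{ and }\nu_0\le k. \tag{3.3}$$

**Theorem 3.2** *Fix rationals $0<r<q$. No algorithm, given $(A,J)\in\mathcal C_q$ and a rational $x_0\neq0$ for which one of the following holds, decides which one holds.*

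*(i) Some finite sequence of parameters in $\{0,1\}$ makes (1.3) reach the solution exactly from every starting point.*

*(ii) Every real sequence $\{\alpha_n\}$ gives $\|x_n\|\ge\frac12r^n\|x_0\|$ for all $n$.*

**Proof.** Let $f(\nu_2,\dots,\nu_{N-2})$ be any integer polynomial. Apply Theorem 2.1 to the data above, with $\theta=0$ and any $L$ satisfying $(C_2)$.

If $f$ has no zero in natural numbers, (3.3) and part (a) with $\sigma=1$ give (ii). If $f$ has a zero, choose the indices in part (b) so as to apply $B_1$ once, raise $\nu_2,\dots,\nu_{N-2}$ to that zero, and apply $B_{N-1}$. Then $Wv=0$ by (3.2). The resulting $\Pi$ is nilpotent, and a power of it gives (i).

An algorithm separating (i) from (ii) would thus decide whether $f$ has a zero. ∎

Take, for instance, $q<1$ and $r=0.99q$. Any algorithm that returns valid rational upper bounds for $\rho_{\mathbb R}$ on $\mathcal C_q$ must return at least $0.99q$ on some problem where admissible damping terminates exactly. On that problem it improves the factor of [1] by at most one percent. Taking $r>1$ instead shows that it is undecidable whether damping can force convergence at all.

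A real number $\rho$ is *upper semicomputable* if the set of rationals greater than $\rho$ is recursively enumerable.

**Theorem 3.3** *For each rational $q>0$, the values of $\rho_{\mathbb R}$ on $\mathcal C_q$ are exactly the upper semicomputable numbers $\rho\in[0,q)$. Each such $\rho$ occurs for a pair with these properties:*

- *$J$ is diagonal with two distinct positive eigenvalues;*
- *the infimum (1.4) is unchanged if the parameters are restricted to $\{0,1\}$;*
- *for some $x_0\ne0$, every real sequence in (1.3) gives $\|x_n\|\ge\frac12\rho^n\|x_0\|$ for all $n\ge1$.*

**Proof.** On $\mathcal C_q$ we have $\rho_{\mathbb R}\le c_0<q$. By continuity, a rational $\tau>0$ exceeds $\rho_{\mathbb R}$ if and only if $\|\Pi\|<\tau^n$ for some $n$ and some $\Pi\in\mathcal P_n(\mathbb R)$ with rational parameters. Each such inequality is decidable, so $\rho_{\mathbb R}$ is upper semicomputable.

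The value $0$ occurs in the proof of Theorem 3.2. Now let $\rho\in(0,q)$ be upper semicomputable. Choose a rational $r\in(\rho,q)$, put $\sigma=\rho/r$, and choose a rational $\gamma\in(0,\sigma)$. The set

$$\mathcal E=\{(a,c)\in\mathbb N^2:\ c\ge1,\ \gamma^{a/c}>\sigma\}$$

is recursively enumerable. Its members satisfy $a<c$, and $\inf_{\mathcal E}\gamma^{a/c}=\sigma$. Let $f_0(\nu_2,\dots,\nu_{N-2})$ represent $\mathcal E$, with $(\nu_2,\nu_3)$ in the role of $(a,c)$. With $\ell=2L+1$, take

$$f=f_0^2+(2\ell\,\nu_1\nu_3-\nu_0\nu_2)^2,\qquad\theta=\gamma^{\ell L}.$$

The numbers $p$ and $N$ do not depend on $L$, and we may take $b=O(L^2)$. We can therefore fix $L$ so large that $(C_2)$ holds.

If $f(\nu)=0$ and $\nu_0\le k$, then $(\nu_2,\nu_3)\in\mathcal E$ and

$$\theta^{2\nu_1}=\gamma^{L\nu_0\nu_2/\nu_3}\ge\sigma^{L\nu_0}\ge\sigma^{Lk}.$$

By (3.3), Theorem 2.1(a) applies. It gives the stated lower bound and $\rho_{\mathbb R}\ge r\sigma=\rho$.

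For the reverse inequality, fix $(a,c)\in\mathcal E$ and a zero of $f_0$ with $(\nu_2,\nu_3)=(a,c)$. Put $s=2cj$ in Theorem 2.1(b). Among the first $s-1$ indices, use $aj$ for $B_1$, a fixed number to reach the chosen zero, and the rest for $B_N=I$. This is possible for large $j$ because $a<c$. Let the last index be $N-1$.

When $B_{N-1}$ is applied, $\nu_0=s\ell$ and $\nu_1=aj$, so $f(\nu)=0$. Hence $\|Wv\|^2=\gamma^{2\ell Laj}$, and

$$(\operatorname{spr}\Pi)^{1/n}=r\gamma^{2aj/(2cj+1)}\longrightarrow r\gamma^{a/c}\qquad(j\to\infty).$$

These products use only the parameters $0$ and $1$. Taking the infimum over $\mathcal E$ gives $\rho$. ∎

The preceding proofs depend on (2.6), which requires real parameters. For complex parameters the best factor has an exact description. From now on $\mathcal P_n=\mathcal P_n(\mathbb C)$, with $\mathcal P_0=\{I\}$.

**Theorem 3.4** *Let $A,J$ be invertible complex matrices. There is $n\ge1$ such that either $\inf_{\mathcal P_n}\operatorname{spr}=0$, or there are $k\ge1$ and $\mu\ne0$ with*

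$$\inf_{\Pi\in\mathcal P_n}\operatorname{spr}\Pi\le|\mu|^{1/k}, \tag{3.4}$$

$$\det(\Pi^{\otimes k}-\mu^jI)=0\qquad\text{for all }j\ge1\text{ and }\Pi\in\mathcal P_{jn}. \tag{3.5}$$

*In the first case $\rho_{\mathbb C}=0$, and in the second $\rho_{\mathbb C}=|\mu|^{1/(nk)}$. For rational $A,J$, the number $\rho_{\mathbb C}$ is algebraic, and an algorithm computes it exactly.*

**Proof.** Condition (3.5) says that $\mu^j$ is a product of $k$ eigenvalues of $\Pi$, repetitions allowed. Applied to $\Pi^n$ with $\Pi\in\mathcal P_j$, it gives $\rho_{\mathbb C}\ge|\mu|^{1/(nk)}$. Inequality (3.4) gives the reverse bound. It remains to find $n,k,\mu$.

We use these standard facts on complex linear algebraic groups [6]. In a connected group, each closed connected abelian subgroup lies in a Borel subgroup. A Borel subgroup is triangular in a suitable basis and meets every conjugacy class. Images of algebraic homomorphisms are closed. Each closed subgroup of $(\mathbb C^*)^s$ has the form $\{z:z^\nu=1\text{ for all }\nu\in\Gamma\}$ for a subgroup $\Gamma\subseteq\mathbb Z^s$.

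*Step 1: a group.* The largest rank in $\mathcal P_n$ is nonincreasing in $n$, so it equals some $s$ for all $n\ge n_1$. If $s=0$ we are done. Otherwise, since maximal rank is a Zariski open condition on the parameters, there are $\Pi',\Pi''\in\mathcal P_{n_1}$ such that both $\Pi'\Pi''$ and $\Pi''\Pi'$ have rank $s$. Put $m=2n_1$ and $\Pi_0=\Pi'\Pi''$. Then $\Pi_0$ restricts to an automorphism $g$ of $Y=\operatorname{im}\Pi_0$. Define

$$U_j=\{\Pi_0\Pi|_Y:\Pi\in\mathcal P_{(j-1)m}\}\cap GL(Y),\qquad j\ge1.$$

These sets are irreducible and constructible, $U_1=\{g\}$, and $U_iU_j\subseteq U_{i+j}$. The Zariski closures of $U_jg^{-j}$ in $GL(Y)$ thus form an increasing chain of irreducible sets. By dimension, they equal one set $\mathcal G$ for all large $j$.

The inclusion $gU_j\subseteq U_{j+1}$ gives $g\mathcal Gg^{-1}\subseteq\mathcal G$, with equality by dimension. Then $U_jU_j\subseteq U_{2j}$ gives $\mathcal G\mathcal G\subseteq\mathcal G$. Since $I\in\mathcal G$, and $h\mathcal G=\mathcal G$ for $h\in\mathcal G$ by dimension, $\mathcal G$ is a connected group. For all $j$ we have $U_j\subseteq\mathcal Gg^j$. For large $j$, $U_j$ is Zariski dense in this coset. Being constructible, it is also dense in the usual topology.

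*Step 2: eigenvalues on a coset.* Choose a large $a$ divisible by the number of components of the Zariski closure of $\langle g\rangle$. The closure $\mathcal A$ of $\langle g^a\rangle$ is then connected and abelian. Let $\mathcal B\supseteq\mathcal A$ be a Borel subgroup of the connected group $\mathcal G\mathcal A$, written in triangular form.

Let $\gamma$ be the diagonal of $g^a$. Let $\Delta$ be the closed group of diagonals of $\mathcal G\cap\mathcal B$, defined by a subgroup $\Gamma\subseteq\mathbb Z^s$. Since $\mathcal G\mathcal A/\mathcal G$ is abelian, conjugation preserves each coset of $\mathcal G$. The eigenvalue lists of the elements of $\mathcal Gg^{aj}$ are therefore, up to order, exactly the points of $\Delta\gamma^j$.

Put $n=am$. Each element of $U_a$ has the spectral radius of a member of $\mathcal P_n$. Also, $\Delta$ contains $(e^{y_1},\dots,e^{y_s})$ for every real $y\perp\Gamma$. Density and linear programming duality give

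$$\log\inf_{\mathcal P_n}\operatorname{spr}\le\inf_{y\perp\Gamma}\max_i\,(y_i+\log|\gamma_i|)=\max_\pi\sum_i\pi_i\log|\gamma_i|,$$

where $\pi$ ranges over the probability vectors in the real span of $\Gamma$. If there are none, the value is $-\infty$ and the first alternative holds. Otherwise the maximum is attained at a rational vertex, which we write as $\nu/k$ with $\nu\in\Gamma\cap\mathbb N^s$. Then $\mu=\gamma^\nu$ satisfies (3.4). Moreover, $\mu^j$ is a product of $k$ eigenvalues of every element of $\mathcal Gg^{aj}$.

*Step 3: proof of (3.5).* Let $\Pi\in\mathcal P_{jn}$ be such that $\Pi_0\Pi|_Y$ and $\Pi_0\Pi^2|_Y$ are invertible. This condition is Zariski open and holds for $\Pi=\Pi_0^{aj}$. Since $\operatorname{rank}\Pi\le s$, the map $\Pi$ sends $Y$ isomorphically onto $\operatorname{im}\Pi$. Hence $\Pi^2|_Y=\Pi h$ for a map $h:Y\to Y$ similar to $\Pi|_{\operatorname{im}\Pi}$. Furthermore,

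$$h=(\Pi_0\Pi|_Y)^{-1}(\Pi_0\Pi^2|_Y)\in(\mathcal Gg^{aj+1})^{-1}\mathcal Gg^{2aj+1}=\mathcal Gg^{aj}.$$

So (3.5) holds on a dense set of parameters, and hence everywhere.

*Step 4: the algorithm.* Setting all parameters to zero shows that $\mu$ is an eigenvalue of $(M^n)^{\otimes k}$. For rational data it is thus algebraic, and we can enumerate the candidates $(n,k,\mu)$. The first alternative and (3.4) are first-order statements over the reals with algebraic coefficients, so they are decidable by Tarski's theorem [15].

To decide (3.5), write $\det(X^{\otimes k}-zI)$ as a linear form in the vector $\mathbf m(X,z)$ of all monomials up to its degree. Let $\mathcal S_j$ be the span of the vectors $\mathbf m(\Pi,\mu^i)$ with $1\le i\le j$ and $\Pi\in\mathcal P_{in}$. Each map $(X,z)\mapsto(\Pi'X,\mu z)$, with $\Pi'\in\mathcal P_n$, acts linearly on $\mathbf m$. Hence the chain $\mathcal S_j$ is constant as soon as two consecutive terms agree.

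It therefore suffices to check (3.5) for $j$ up to the length of $\mathbf m$. These are finitely many polynomial identities. By Steps 1–3 the enumeration ends, and it returns $\rho_{\mathbb C}$. ∎

In particular, $\rho_{\mathbb C}=0$ whenever $A-J$ is also invertible. In that case all eigenvalues of $T(t)^n$ tend to infinity with $|t|$, which rules out (3.5).

## 4 Numerical examples

The matrices of Theorem 2.1 are too large to display. The first three examples show the same effects in small dimension.

**Example 1** In [1, Example 4], $J=I$, $A=1.25I$ and $\alpha=0.05$, so the asymptotic factor obtained there is $0.21$. Here $T(t)=0.2(1-t)I$ and $\rho_{\mathbb R}=0$. The choice $\alpha_n=1$ is admissible, since $c_0(1+\beta)=0.4$. By Proposition 3.1 it gives R-order greater than one.

**Example 2** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $A=2J$, so that $M=\frac12I$. For real parameters,

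$$\|x_{n+1}\|=\tfrac12\sqrt{1+\alpha_n^2}\,\|x_n\|.$$

Thus $\rho_{\mathbb R}=c_0=\frac12$, and every nonzero parameter slows the method. This is the effect used in (2.6). However, $T(i)T(-i)=\frac14(I+J^2)=0$, so $\rho_{\mathbb C}=0$.

**Example 3** Let

$$J=\begin{pmatrix}1&1&1\\-1&-1&0\\1&0&0\end{pmatrix},\qquad A=J\operatorname{diag}\left(2,\tfrac43,1\right).$$

Then $M=\operatorname{diag}(\frac12,\frac14,0)$, and the chord method has factor $\frac12$. The last row of $T(t)$ is zero. Its leading $2\times2$ block has determinant $\frac18$ and trace $(3-t)/4$. So (3.5) holds with $n=1$, $k=2$ and $\mu=\frac18$. The nonzero eigenvalues of $T(1)$ are $(1\pm i)/4$. Therefore $\rho_{\mathbb R}=\rho_{\mathbb C}=8^{-1/2}\approx0.354$.

**Example 4** Let $\mathcal K\subseteq\mathbb N$ be the halting set, and put $\rho=\frac12-\sum_{i\in\mathcal K}4^{-i-2}$. This number lies in $[\frac5{12},\frac12]$ and is upper semicomputable but not computable. Theorem 3.3 with $q=0.51$ gives one rational linear problem whose best factor is exactly $\rho$. For this problem the analysis of [1] certifies a factor of at most $0.51$, and no algorithm approximates the best factor to every prescribed accuracy.

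## References

[1] I.K. Argyros, A. Cordero, Á.A. Magreñán and J.R. Torregrosa, On the convergence of a damped-secant method with modified right-hand side vector, Appl. Math. Comput. 252 (2015), pp. 315–323.

[2] I.K. Argyros, A. Cordero, Á.A. Magreñán and J.R. Torregrosa, On the convergence of a damped Newton-like method with modified right hand side vector, Appl. Math. Comput. 266 (2015), pp. 927–936.

[3] Z. Artstein and G. Weiss, State nullification by memoryless output feedback, Math. Control Signals Systems 17 (2005), pp. 38–56.

[4] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov, Matrix equations and Hilbert's tenth problem, Internat. J. Algebra Comput. 18 (2008), pp. 1231–1241.

[5] V.D. Blondel and Yu. Nesterov, Computationally efficient approximations of the joint spectral radius, SIAM J. Matrix Anal. Appl. 27 (2005), pp. 256–272.

[6] A. Borel, Linear Algebraic Groups, 2nd ed., Springer, New York, 1991.

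[7] H. Derksen, E. Jeandel and P. Koiran, Quantum automata and algebraic groups, J. Symbolic Comput. 39 (2005), pp. 357–371.

[8] E. Hrushovski, J. Ouaknine, A. Pouly and J. Worrell, Polynomial invariants for affine programs, Proc. LICS 2018; arXiv:1802.01810.

[9] R.M. Jungers and P. Mason, On feedback stabilization of linear switched systems via switching signal control, SIAM J. Control Optim. 55 (2017), pp. 1179–1198.

[10] N. Krejić and Z. Lužanin, Newton-like method with modification of the right-hand-side vector, Math. Comp. 71 (2002), pp. 237–250.

[11] G.A. Leonov, The Brockett problem for linear discrete control systems, Autom. Remote Control 63 (2002), pp. 777–781.

[12] Yu.V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, Cambridge, MA, 1993.

[13] M.S. Paterson, Unsolvability in $3\times3$ matrices, Stud. Appl. Math. 49 (1970), pp. 105–107.

[14] T. Quartz, I.O. Shevchenko, H. De Sterck and J. Liu, Mortality is undecidable for $2\times2$ integer matrices, arXiv:2611.06562, 2026.

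[15] A. Tarski, A Decision Method for Elementary Algebra and Geometry, 2nd ed., University of California Press, Berkeley, 1951.

[16] J.N. Tsitsiklis and V.D. Blondel, The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate, Math. Control Signals Systems 10 (1997), pp. 31–40.
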